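# Chance determinism and the best BDeu local scores on random binary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** BDeu log local scores reward parent sets which determine the child in the data. The consequences of this reward are derived for $N$ datapoints on $p$ independent fair binary variables, with a fixed equivalent sample size, no structure prior and no limit on parent set size. All results hold with probability tending to one as $N$ grows. As variables are added, the empty graph ceases to be optimal exactly when one variable first becomes a function of the others in the data. This happens at $p\sim2\log_2N$. For $p$ between $(2+\epsilon)\log_2N$ and any fixed power of $N$, the best parent set of a given variable determines that variable. Its size takes one of at most two explicit values, both about $2\log_2N$, and its score is found to within $O(\log\log N)$. If also $p/\log N\to\infty$, all but $o(p)$ variables in an optimal network have this many parents. A limit on pruning is also derived.

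## 1 BDeu local scores for binary data

Let the data consist of $N$ complete datapoints on binary variables $1,\dots,p$. Fix a child $i$ and a parent set $W$ of size $w$, and call each of the $q=2^w$ instantiations of $W$ a *cell*. Let $n_{jk}$ count the datapoints in cell $j$ with child value $k\in\{0,1\}$. For equivalent sample size $\alpha>0$ put $b=\alpha/(2q)$. The BDeu log local score [10] is

$$z_i(W)=\sum_{j=1}^{q}\log\frac{B(n_{j0}+b,\;n_{j1}+b)}{B(b,b)} \tag{1}$$

where $B$ is the beta function and $\log$ is the natural logarithm. A Bayesian network (BN) is *optimal* if it maximises the sum of its local scores over all acyclic graphs.

As in [6], $q^{(+)}$ is the number of occupied cells and $s^{(+)}$ is the number of positive counts $n_{jk}$. Their difference

$$d(W)=s^{(+)}-q^{(+)}$$

is the number of *mixed* cells, those containing both child values. We say that $W$ *determines* $i$ if $d(W)=0$.

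It will help to measure scores against a fair coin. Define $R(W)=2^Ne^{z_i(W)}$ and $Z(W)=\log_2R(W)$. Suppose that $c_u$ of the datapoints before datapoint $u$ lie in its cell, and that $a_u$ of these share its child value. Expanding the beta functions in (1) gives

$$R(W)=\prod_{u=1}^N\frac{2(a_u+b)}{c_u+2b}. \tag{2}$$

If $W$ determines $i$ then $a_u=c_u$ for all $u$, so

$$d(W)=0\quad\Rightarrow\quad R(W)\ge1. \tag{3}$$

If no two datapoints share a cell then $R(W)=1$.

For the empty set, let $\theta\sim\mathrm{Beta}(\alpha/2,\alpha/2)$ and let $n_0,n_1$ be the counts of the child. By the symmetry of $\theta$ and the AM–GM inequality, every dataset has

$$R(\emptyset)=\mathbb E\,(2\theta)^{n_0}(2-2\theta)^{n_1}\ \ge\ \mathbb E\,(4\theta(1-\theta))^{N/2}\ \ge\ c_\alpha N^{-1/2} \tag{4}$$

with $c_\alpha>0$. The last step restricts the expectation to $|2\theta-1|\le N^{-1/2}$.

## 2 Consequences of rewarding determinism

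Cussens [6] derives an upper bound on local scores containing a term proportional to $d(W)\log b$. This term penalises large parent sets unless they determine the child, a case which he describes as unusual. The question addressed here is how unusual that case is among the parent sets which BDeu actually *selects*, when the data contain no dependence at all.

Zero counts are known to affect BDeu. Steck and Jaakkola [17] show that they control the score as $\alpha\to0$, and Scutari [15] analyses their effect in sparse tables. Kayaalp and Cooper [13] observe that BDeu links variables which are constant in the data. Suzuki [18] proves that adding a redundant variable to a determining parent set can raise its score.

Large parent sets have also been noticed. Bouckaert [3] constructs data on which the Cooper–Herskovits score selects them. Silander and Myllymäki [16] report BDeu-optimal in-degree 13 on two real datasets of about 150 datapoints, where BIC gives 2. These works concern particular datasets, limits in $\alpha$, or comparisons between given parent sets. For fixed $p$ and a positive distribution BDeu is consistent [4]. I know of no earlier description of the optimum on random data when $p$ grows with $N$.

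From now on **the $Np$ data entries are independent fair bits and $\alpha$ is fixed**. The results therefore describe almost all binary datasets of a given shape. Limits are taken as $N\to\infty$, and *whp* means with probability tending to one. Put

$$L=\log_2\binom N2,\qquad \lambda_w=2^{L-w}.$$

So $L\sim2\log_2N$, and $\lambda_w$ is the expected number of pairs of datapoints sharing a cell when there are $w$ parents.

**Theorem 1** *Generate variables one at a time. Let $\tau$ be the least $p$ such that one of the first $p$ variables is determined by the other $p-1$. Whp the following hold together.*

1. *For every $p<\tau$ the empty graph is the unique optimal BN on the first $p$ variables.*
2. *For every $p\ge\tau$ the empty graph is not optimal.*

*For fixed $\epsilon>0$, whp $\lceil\xi-\epsilon\rceil\le\tau\le\lceil\xi+\epsilon\rceil$, where $\xi=L-\log_2\log L$.*

The theorem is asymptotic, but the scale is small: $N=1000$ gives $\xi\approx17.4$. The location of $\tau$ comes from a Poisson approximation like those of Demetrovics et al. [9] for functional dependencies in random databases. The new content is that no non-empty parent set is competitive before $\tau$.

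To describe what is selected beyond the threshold, assume that for fixed $\epsilon,C>0$

$$(1+\epsilon)L\le p\le N^C. \tag{5}$$

Define

$$\Lambda=\log_2\binom{p-1}{\lfloor L\rfloor},\qquad K=\{w:\ \Lambda/2<\lambda_w<4\Lambda/3\},$$

$$I_w(m)=\lambda_w-m+m\log(2m/\lambda_w).$$

The set $K$ has one or two members, each within 1 of $L-\log_2\Lambda$. For $w\in K$ let $m_w$ be the solution $m\ge\lambda_w/2$ of $I_w(m)=\log\binom{p-1}{w}$, and let $m^*=\max_{w\in K}m_w$. It is shown in Section 5 that for large $N$ these exist and

$$0.92\Lambda\le m^*\le(1+o(1))\Lambda. \tag{6}$$

**Theorem 2** *Assume (5) and fix a variable $i$. Whp every parent set $W$ which maximises $z_i(W)$ determines $i$, has $|W|\in K$, and satisfies*

$$z_i(W)=-(N-m^*)\log2+O(\log\log N).$$

**Theorem 3** *Assume (5) and $p/\log N\to\infty$. Whp, in every optimal BN all but $o(p)$ variables have a number of parents in $K$. Thus there are at least $(2-o(1))\,p\log_2N$ edges. The optimal score is $-p\,(N-(1+o(1))m^*)\log2$.*

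The mechanism can be read from (2). When there are about $L$ parents, two datapoints sharing a cell earn one bit if they agree on the child and cost about $L$ bits if they do not. The probability of $m$ agreeing pairs and no disagreeing pair is roughly $e^{-I_w(m)}$, and the search finds the largest $m$ that occurs. The proof uses first and second moments, in the manner of Bollobás and Erdős [2] for cliques in random graphs.

## 3 Exploiting moment bounds

This section bounds the score of a single parent set. Put $h=\lceil4\log_2L\rceil$, and note that

$$|w-L|\le h\quad\Rightarrow\quad q=N^{2+o(1)},\quad b=N^{-2+o(1)},\quad\lambda_w\le2L^4. \tag{7}$$

Each factor in (2) has conditional mean 1, so $\mathbb E R(W)=1$. To keep track of mixed cells define

$$T(W)=R(W)\,b^{-d(W)/2},$$

which is at least $R(W)$ when $b\le1$.

**Lemma 1** *Suppose $b\le1$ and $t>0$, and put $\gamma=2^{t-1}(1+b^{t/2})$. Let $\mu_w$ be the expected number of cells holding at least two datapoints. Then*

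$$\log\mathbb E\,T(W)^t\le\begin{cases}(\gamma-1)\lambda_w&\text{if }\gamma\ge1,\\(\gamma-1)\mu_w&\text{if }\gamma<1.\end{cases}$$

*Also $\mu_w\ge\lambda_w(1-N/q)$ and $\mu_w\ge\min(q,\lambda_w)/32$.*

*Proof.* Condition on the parents' values and reveal the child values in order. Let $f_u$ be the $u$th factor of (2), multiplied by $b^{-1/2}$ if datapoint $u$ turns its cell into a mixed one. Then $T=\prod_uf_u$. There are three cases for the cell just before $u$ arrives.

- It is empty. Then $f_u=1$.
- It is occupied but not mixed. Then $f_u\le2$ if the child value agrees with those in the cell, and $f_u\le2\sqrt b$ otherwise. The conditional mean of $f_u^t$ is at most $\gamma$.
- It is mixed. Then $f_u$ is equally likely to be $2\theta$ or $2(1-\theta)$, for some $\theta\in(0,1)$. The conditional mean of $f_u^t$ is at most $\max(1,2^{t-1})\le\max(1,\gamma)$.

If $\gamma\ge1$ this gives $\mathbb ET^t\le\mathbb E\gamma^{N-q^{(+)}}$. Given the earlier datapoints, $u$ enters an occupied cell with probability at most $(u-1)/q$. So

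$$\mathbb E\gamma^{N-q^{(+)}}\le\prod_u\big(1+(\gamma-1)(u-1)/q\big)\le e^{(\gamma-1)\lambda_w}.$$

Now let $\gamma<1$. The second datapoint to enter a cell always falls under the second case. So $\mathbb ET^t\le\mathbb E\prod_j\gamma^{\mathbf 1[n_{j0}+n_{j1}\ge2]}$. Multinomial counts are negatively associated [12], so the mean of a product of non-negative non-increasing functions of distinct counts is at most the product of their means. With $\pi=\Pr(\mathrm{Bin}(N,1/q)\ge2)$ and $\mu_w=q\pi$ we obtain

$$\mathbb ET^t\le(1-(1-\gamma)\pi)^q\le e^{(\gamma-1)\mu_w}.$$

Finally $\pi\ge\binom N2q^{-2}(1-N/q)$, which gives $\mu_w\ge\lambda_w(1-N/q)$. If $q\ge2N$ this is at least $\lambda_w/2$. If $q<2N$ then $\pi\ge\Pr(\mathrm{Bin}(N,1/(2N))\ge2)\ge1/32$. ∎

Small parent sets are handled by the inequality on which [6] is built. Only its two-variable case is needed.

**Theorem 4** *(From [1]). If $x_0,x_1\ge b>0$ and $x=x_0+x_1$ then*

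$$\frac{B(x_0,x_1)}{B(b,b)}\le2^{2b-1/2}\,b^{1/2}\,\frac{x_0^{x_0-1/2}x_1^{x_1-1/2}}{x^{x-1/2}}.$$

**Lemma 2** *For large $N$:*

1. *if $0\le w\le h$ then $\Pr(R(W)>N^{-0.4q})\le e^{-\sqrt L}$;*
2. *if $h<w\le L-h$ then $\Pr(R(W)>1/N)\le e^{-L^3}$.*

*Proof.* For part 1 put $x_k=n_{jk}+b$. By Theorem 4 and $\log y\le y-1$, the factor which cell $j$ contributes to $R(W)$ is at most

$$\sqrt{\frac{bx}{2x_0x_1}}\Big(\frac{2x_0}{x}\Big)^{x_0}\Big(\frac{2x_1}{x}\Big)^{x_1}\le\sqrt{\frac{bx}{2x_0x_1}}\;e^{(x_0-x_1)^2/x}. \tag{8}$$

Here $q\le2L^4$, so each count has mean $\bar n=N/(2q)=N^{1-o(1)}$. By the Chernoff bound, all $2q$ counts lie within $L^{1/3}\sqrt{\bar n}$ of $\bar n$, except with probability at most $4qe^{-L^{2/3}/3}\le e^{-\sqrt L}$. When they do, $(x_0-x_1)^2/x\le4L^{2/3}$. So (8) is at most $N^{-1/2+o(1)}$ for each of the $q$ cells.

For part 2 we have $q,\lambda_w\ge L^4$. Take $t=1/2$ in Lemma 1, so that $\gamma\le3/4$ for large $N$. Markov's inequality bounds the probability by $N^{1/2}e^{-L^4/128}$. ∎

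We also need the probability that certain coincidences are absent. It follows from Janson's version of Suen's inequality.

**Theorem 5** *(From [11]). Let $Y_a$ be indicator variables. Let $\sim$ be a graph on their indices such that disjoint subfamilies with no edge between them are independent. Put $\Delta=\sum_{\{a,a'\}:a\sim a'}\mathbb EY_aY_{a'}$ and $\delta=\max_a\sum_{a'\sim a}\mathbb EY_{a'}$. Then*

$$\Pr\Big(\sum_aY_a=0\Big)\le\exp\Big(-\sum_a\mathbb EY_a+\Delta e^{2\delta}\Big).$$

**Lemma 3** *Let $F$ contain a fraction $\theta\le1/(2n)$ of all binary vectors of some length. The probability that no two of $n$ independent uniform vectors have their difference modulo 2 in $F$ is $\exp\big(-\binom n2\theta+O(n^3\theta^2)\big)$.*

*Proof.* Revealing the vectors in order gives the lower bound $\prod_{u<n}(1-u\theta)$. For the upper bound use Theorem 5 with one indicator for each pair, joining pairs which intersect. The indicators are pairwise independent with mean $\theta$. So $\Delta\le n^3\theta^2$ and $\delta\le2n\theta\le1$. ∎

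## 4 When does the empty graph lose?

*Proof of Theorem 1.* We first locate $\tau$. Let $p=\xi+O(1)$ and $\nu=2^{L-p}$. Variable $i$ is determined by the others exactly when no two datapoints differ in coordinate $i$ alone. By Lemma 3 this has probability $(1+o(1))e^{-\nu}$. For two given variables, both are determined with probability $(1+o(1))e^{-2\nu}$.

If $p=\lceil\xi-\epsilon\rceil-1$ then $\nu>2^\epsilon\log L$, so the expected number of determined variables tends to zero. If $p=p_0:=\lceil\xi+\epsilon\rceil$ then $\nu\le2^{-\epsilon}\log L$. The expected number now tends to infinity, and by Chebyshev's inequality whp some variable is determined. A determined variable stays determined when variables are added, so the bounds on $\tau$ follow. Note that $p_0\le L$ for large $N$.

We next claim that whp

$$z_i(W)<z_i(\emptyset)\quad\text{whenever }W\ne\emptyset,\ \ d(W)\ge1,\ \ W\cup\{i\}\subseteq\{1,\dots,p_0\}. \tag{9}$$

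By (4) it is enough to show that $R(W)<c_\alpha N^{-1/2}$ in all these cases.

- If $1\le w\le h$ there are at most $L^{h+1}=e^{O(\log^2L)}$ pairs $(i,W)$. By Lemma 2 each has $R(W)\le N^{-0.8}$, except with probability $e^{-\sqrt L}$.
- If $h<w\le L-h$ there are at most $L2^L$ pairs. Each has $R(W)\le1/N$, except with probability $e^{-L^3}$.
- If $w>L-h$ then $W$ omits fewer than $h$ of the possible parents, so there are at most $L^{h+1}=N^{o(1)}$ pairs. Lemma 1 with $t=1$ and (7) give $\mathbb ET\le e^{\lambda_w\sqrt b}\le2$. Therefore

$$\Pr\big(d(W)\ge1,\ R(W)\ge c_\alpha N^{-1/2}\big)\le\Pr\big(T(W)\ge c_\alpha(Nb)^{-1/2}\big)\le N^{-1/2+o(1)}.$$

A union bound proves (9). By Lemma 2, whp we also have $R(\emptyset)<1$ for every $i\le p_0$.

Suppose these events hold and $\tau\le p_0$. If $p<\tau$ then no parent set among the first $p$ variables determines its child. By (9) the empty set is then the unique best parent set for every variable.

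If $p\ge\tau$ then some $i\le p_0$ is determined by a set $W$ of the first $p$ variables. By (3), $R(W)\ge1>R(\emptyset)$. Adding the edges from $W$ to $i$ improves on the empty graph. ∎

## 5 How high are the best scores?

Assume (5) throughout this section. We have $\lfloor L\rfloor\log_2((p-1)/L)\le\Lambda\le L\log_2p$. Treating $p\le L^2$ and $p>L^2$ separately gives

$$\Lambda=\Omega(L),\qquad\Lambda=O(L^2),\qquad h\log p=o(\Lambda). \tag{10}$$

Consecutive binomial coefficients differ by a factor of at most $p$, so

$$\binom{p-1}{w}=2^{\Lambda+o(\Lambda)}\qquad\text{for }|w-L|\le h. \tag{11}$$

By (10), each $w\in K$ lies between $L-h$ and $L$.

Let $w\in K$. The function $I_w$ has derivative $\log(2m/\lambda_w)$, so it increases without bound on $m\ge\lambda_w/2$. It starts at $I_w(\lambda_w/2)=\lambda_w/2<2\Lambda/3$. Since $2/3<\log2$, (11) shows that $m_w$ exists. Also

$$I_w'(m)\ge\log1.35>0.3\qquad\text{for }m\ge0.9\Lambda. \tag{12}$$

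The upper bound in (6) follows from $I_w(m)\ge m\log2$. For the lower bound, some $w\in K$ has $y=\lambda_w/\Lambda\in[0.638,1.276]$. For this $w$,

$$I_w(0.92\Lambda)/\Lambda=y-0.92+0.92\log(1.84/y).$$

The right-hand side is convex in $y$ and is below $0.693$ at both ends of the interval. Since $0.693<\log2$, (11) gives $m_w\ge0.92\Lambda$.

The next lemma is an upper bound on all the local scores of a variable.

**Lemma 4** *Fix a child $i$. For large $N$:*

1. *with probability $1-e^{-\Omega(\Lambda)}$, every $W$ with $|W|\notin K$ has $Z(W)<0.9\Lambda$;*
2. *for $0\le x\le\Lambda$, with probability at least $1-3e^{-0.3x}$, every $W$ with $|W|\in K$ has*

$$Z(W)+\tfrac12d(W)\log_2(1/b)<m^*+x.$$

*Proof.* For part 1 let $P_w=\Pr(Z(W)\ge0.9\Lambda)$ for a set of size $w$. We use a union bound in five ranges.

- $w\le h$. There are at most $p^h=2^{o(\Lambda)}$ sets, and $P_w\le2^{-0.9\Lambda}$ because $\mathbb ER=1$.
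- $h<w\le L-h$. There are $e^{O(L^2)}$ sets, and $P_w\le e^{-L^3}$ by Lemma 2.
- $L-h<w\le L$ and $\lambda_w\ge4\Lambda/3$. Take $t=1/2$ in Lemma 1. By (7),
$$\log P_w\le-\big(\tfrac43(1-2^{-1/2})+0.45\log2-o(1)\big)\Lambda\le-0.7\Lambda.$$
By (11) there are $2^{\Lambda+o(\Lambda)}$ sets, and $\log2<0.7$.
- $L-h<w\le L$ and $\lambda_w\le\Lambda/2$. Taking $t=2$ gives $\log P_w\le(\tfrac12-1.8\log2+o(1))\Lambda\le-0.7\Lambda$. Again there are $2^{\Lambda+o(\Lambda)}$ sets.
- $w>L$. Take $t=w-L+2$. Then $1\le\gamma\le2^t$, so $(\gamma-1)\lambda_w\le4$ and $P_w\le e^42^{-0.9\Lambda t}$. There are at most $2^\Lambda p^t$ sets of size $w$. The sum over all $w>L$ is at most $2^{-0.8\Lambda+o(\Lambda)}$.

For part 2 let $w\in K$, $m=m^*+x$ and $t=\log_2(2m/\lambda_w)$. By (6), $0.4\le t\le4$. With this choice $\gamma=(m/\lambda_w)(1+b^{t/2})$. By (7), both cases of Lemma 1 give $\log\mathbb ET^t\le m-\lambda_w+o(1)$. Markov's inequality and (12) then give

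$$\Pr(\log_2T(W)\ge m)\le e^{-I_w(m)+o(1)}\le\binom{p-1}{w}^{-1}e^{-0.3x+o(1)}.$$

Now sum over the sets of the at most two sizes in $K$. ∎

The bound is attained, to the precision needed, by a determining parent set.

**Lemma 5** *Fix a child $i$ and a pool of $n$ other variables. Let $w\in K$, and let $m$ be an integer with $0.9\Lambda\le m\le2\Lambda$. If $\binom nwe^{-I_w(m)}/L\to\infty$, then whp some $W$ of size $w$ in the pool determines $i$ and has $Z(W)\ge m-1$.*

*Proof.* Write $\lambda=\lambda_w$. Let $\mathcal A_W$ be the following event: the pairs of datapoints which agree on $W$ form a matching of size $m$, and each of these pairs also agrees on $i$. On this event $d(W)=0$, and (2) gives $R(W)\ge2^m(1-b)^m\ge2^{m-1}$. Let $X$ count the sets $W$ of size $w$ in the pool for which $\mathcal A_W$ holds.

The number of matchings of size $m$ is $\mathcal M=\frac1{m!}\prod_{u<m}\binom{N-2u}2$. Using (7) and $m=O(L^2)$,

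$$\begin{aligned}\phi:=\Pr(\mathcal A_W)&=\mathcal M(2q)^{-m}\prod_{u<N-m}(1-u/q)\\&=(1+o(1))\,\mathcal M(2q)^{-m}e^{-\lambda}=(1+o(1))\,e^{-\lambda}\frac{(\lambda/2)^m}{m!}.\end{aligned}\tag{13}$$

By Stirling's formula $\phi=\Omega(e^{-I_w(m)}/L)$, so $\mathbb EX\to\infty$. For the second moment take $W'\ne W$ of size $w$ and put $g=|W'\setminus W|$.

*Close pairs, $g\le h$.* Fix the matching for $W$. Its pairs agree on $W\cup\{i\}$ with probability $(2q)^{-m}$. The other $N-2m$ datapoints are independent of the matched ones. If both events hold, no two of these other datapoints agree on $W$, and no two agree on $W'$ while differing on $i$. The forbidden differences have density

$$\frac1q+\frac{1-2^{-g}}{2q}\ge\frac5{4q}.$$

Lemma 3 and (13) give $\Pr(\mathcal A_W\cap\mathcal A_{W'})\le(1+o(1))\,\phi\,e^{-\lambda/4}$. Each $W$ has at most $p^{2h}=e^{o(\Lambda)}$ close partners, and $\lambda>\Lambda/2$. So close pairs contribute $o(\mathbb EX)$ to $\mathbb EX^2$.

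*Distant pairs, $g>h$.* Fix matchings $M$ for $W$ and $M'$ for $W'$. Among the at least $N-4m$ datapoints outside both, no two may agree on $W$ or on $W'$. The forbidden differences have density $(2-2^{-g})/q$, and $\lambda2^{-g}\to0$. By Lemma 3 this requirement has probability $(1+o(1))e^{-2\lambda}$.

The union of $M$ and $M'$ consists of paths and cycles, where a pair in both matchings counts as a cycle. Let $\sigma$ be the number of cycles. Each of the $w+1-g$ variables common to $W\cup\{i\}$ and $W'\cup\{i\}$ must be constant on every component, which has probability $2^{-(2m-\sigma)}$. Each of the remaining $2g$ variables contributes a factor $2^{-m}$. So all the required agreements occur with probability $(2q)^{-2m}y^\sigma$, where $y=2^{w+1-g}$. Summing over $M$ and $M'$,

$$\Pr(\mathcal A_W\cap\mathcal A_{W'})\le(1+o(1))\,\phi^2\;\mathbb E_{M'}\,y^\sigma, \tag{14}$$

where $M$ is fixed and $M'$ is a uniformly random matching of size $m$.

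There are at most $(2m)^\ell$ possible cycles using $\ell$ pairs of $M$. Each needs $\ell$ specified pairs to be in $M'$. Any $r\le m$ specified disjoint pairs all lie in $M'$ with probability

$$\prod_{u<r}\frac{m-u}{\binom{N-2u}2}\le\rho^r,\qquad\text{where }\rho=2m\Big/\binom N2.$$

Use $y^\sigma\le(1+y)^\sigma$ and expand the right-hand side as a sum over sets of cycles. This gives

$$\mathbb E_{M'}\,y^\sigma\le\exp\Big(y\sum_{\ell\ge1}(2m\rho)^\ell\Big)\le\exp(4ym\rho)=\exp\big(16\cdot2^{-g}m^2/\lambda\big).$$

Since $m^2/\lambda=O(L^2)$ and $2^{-g}\le L^{-4}$, this is $1+o(1)$.

Altogether $\mathbb EX^2\le(1+o(1))\big(\mathbb EX+(\mathbb EX)^2\big)$. Hence $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\to1$. ∎

*Proof of Theorem 2.* Choose $w\in K$ with $m_w=m^*$ and put $m=\lfloor m^*-10\log L\rfloor$. By (12), $\binom{p-1}we^{-I_w(m)}\ge L^3$. Lemma 5 shows that whp every maximiser $W$ has

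$$Z(W)\ge m^*-10\log L-2>0.9\Lambda.$$

By Lemma 4 with $x=\log L$, whp every maximiser therefore has $|W|\in K$ and

$$Z(W)+\tfrac12d(W)\log_2(1/b)<m^*+\log L.$$

Now $\log_2(1/b)\sim L$, so the two inequalities force $d(W)=0$. They also give $Z(W)=m^*+O(\log L)$. ∎

*Proof of Theorem 3.* Since $p/L\to\infty$ we have $L=o(\Lambda)$. Fix $\delta\in(0,0.01)$. Choose $w\in K$ with $m_w=m^*$, put $m=\lfloor m^*-\delta\Lambda\rfloor$, and take the first $n=\lceil\delta p\rceil$ variables as the pool. Then

$$\binom nw\ge(\delta/2)^L\binom{p-1}w=e^{-o(\Lambda)}\binom{p-1}{w}.$$

By (12), Lemma 5 applies to each child outside the pool. By Markov's inequality, whp at most $\delta p$ of these children lack a parent set in the pool with $Z\ge m-1$.

Give each successful child such a parent set, and give all other variables no parents. This graph is acyclic. By (4) every empty parent set has $Z\ge-L$. So, using (6), the values of $Z$ in this graph sum to at least $p(m^*-4\delta\Lambda)$.

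Now apply Lemma 4 with $x=\delta\Lambda$ to all $p$ children, which is possible since $\log p=o(\Lambda)$. Whp every parent set of every child has $Z\le m^*+\delta\Lambda$, and those whose size is outside $K$ have $Z\le m^*-0.02\Lambda$.

Suppose a fraction $f$ of the variables in an optimal BN have parent sets with size outside $K$. Comparison with the graph above gives $\delta-0.02f\ge-4\delta$, so $f\le250\delta$. The optimal sum of the values of $Z$ is within $4\delta p\Lambda$ of $pm^*$. Since $\delta$ is arbitrary, the theorem follows. ∎

## 6 Limits on pruning the search for local scores

Upper bounds such as those of de Campos and Ji [7], Cussens [6] and Correia et al. [5] discard a parent set by certifying that one of its subsets scores at least as highly. Call a set a *survivor* if it scores strictly higher than all its proper subsets. No valid bound, however tight, can discard a survivor in this way.

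**Theorem 6** *Assume (5) and fix a variable $i$. Whp $i$ has at least $2^{(1-o(1))\Lambda}$ survivors of size greater than $L-h$.*

*Proof.* Call a set $V$ of $\lfloor L\rfloor+h$ possible parents *good* if $R(V)=1$ and all its subsets of size at most $L-h$ have $R<1$. Two datapoints share a cell of $V$ with probability at most $2/L^4$. By Lemma 2, some subset of size at most $L-h$ has $R\ge1$ with probability at most $(2L)^he^{-\sqrt L}+2^{2L}e^{-L^3}$. So a given $V$ is good whp. By Markov's inequality, whp at least half of all such $V$ are good.

In a good $V$ take a highest-scoring subset of least size. It is a survivor, and its size exceeds $L-h$. Any one such survivor lies in at most $p^{2h}$ sets $V$. The result follows from (10) and (11). ∎

When $p$ is a fixed positive power of $N$ this gives at least $p^{(2-o(1))\log_2N}$ survivors. BIC never needs more than $\log_2N+O(1)$ parents [3, 8]. So on pure noise BDeu leaves roughly the square of the number of parent sets that BIC needs in the worst case.

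Determining parent sets also show that $s^{(+)}-q^{(+)}$ can decrease when parents are added: it is 1 for the empty set whenever the child is not constant, and 0 for any determining set. The derivation of bound (14) in [6] assumes that it cannot decrease. Nothing above uses that bound.

Fairness of the child matters. A fixed bias raises $z_i(\emptyset)$ by an amount of order $N$, far more than $\Lambda$, and the theorems do not cover that case. On the other hand, the basic effect needs no assumption on the distribution of the parents. If the other variables take any values which distinguish all $N$ datapoints, the full parent set has $R=1$. By Lemma 2, a child assigned by a fair coin, such as a randomised treatment, whp prefers that set to the empty one.

One question is left open. Under the conditions of Theorem 3, suppose a variable ordering is fixed in advance. Theorem 2, applied to each variable and its predecessors, shows that whp all but $o(p)$ variables are determined by their parents in the best BN for that ordering. I have not proved this when the ordering is also optimised, where Theorem 3 gives only the parent set sizes and the score.
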